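# A Short Convergence Proof for Decentralized Learning with Teleportation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teleportation (Takezawa and Stich, 2025) runs stochastic gradient steps and gossip averaging on $k$ randomly chosen nodes out of $n$. Its main theorem gives a non-convex convergence rate that, for a suitable $k$, does not worsen as $n$ grows. The original proof bounds the gradient norm and the consensus error in terms of each other and then untangles the two bounds. We show that this coupling is unnecessary. In expectation, every active node applies the same gradient map, so a single induction bounds the consensus error by a constant. The average parameter then follows minibatch SGD with a small perturbation. This proves the theorem in about a page, under the original assumptions and with explicit constants. It also avoids a variance estimate in the original proof that is false in general. The rates for tuned $k$ and for the hyperparameter search follow from one further calculation.

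## 1 Introduction

In Decentralized SGD (Lian et al., 2017), each node alternates between a stochastic gradient step and averaging with its neighbors. On a large sparse topology, averaging is slow and the parameters drift apart, so the known rates worsen with the number of nodes $n$ (Koloskova et al., 2020).

Takezawa and Stich (2025) addressed this problem with Teleportation. The method keeps only $k$ copies of the parameter, moves them to a fresh random set of nodes at every iteration, and averages them on a topology of size $k$. Their Theorem 1 bounds the convergence rate for every $k$, and their other guarantees are derived from it.

Their proof passes through five lemmas. Its recursion for the consensus error contains the gradient norm, which is the quantity to be bounded. The recursion must therefore be unrolled, a double sum must be reordered, and the gradient terms must be absorbed into the descent inequality.

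This raises a question: *Can the consensus error of Teleportation be bounded without knowing anything about the progress of the optimization?* We show that it can. The theorem then reduces to two short lemmas, neither of which uses the other, and one telescoping sum.

**Note:** The algorithm and the rates are due to Takezawa and Stich (2025). Our contribution is the proof, which uses none of their lemmas and no other convergence result. The techniques it draws on are credited in Sec. 4.

**Notation:** We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_{\mathrm{op}}$ for the Euclidean, Frobenius, and operator norms, and $\mathbf 1$ for the all-ones vector. A bar denotes an average over $k$ vectors, as in $\bar z=\frac1k\sum_{j=1}^k z_j$. For $X\in\mathbb R^{d\times k}$, we set $\bar X=\frac1kX\mathbf 1\mathbf 1^\top$.

## 2 Preliminary

**Problem Setting:** A set of $n\ge2$ nodes minimizes
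$$
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi),\qquad x\in\mathbb R^d .
$$
We work under the assumptions of Takezawa and Stich (2025).

**Assumption 1.** The function $f$ is bounded below by $f^\star>-\infty$.

**Assumption 2.** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.** For all $i$ and $x$, the stochastic gradient $\nabla F_i(x;\xi)$ has mean $\nabla f_i(x)$, and $\mathbb E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$.

**Assumption 4.** For all $x$, we have $\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

**Assumption 5.** The mixing matrix $W\in[0,1]^{k\times k}$ is doubly stochastic, and for some $p_k\in(0,1]$,
$$
\|XW-\bar X\|_F^2\le(1-p_k)\|X-\bar X\|_F^2\qquad\text{for all }X\in\mathbb R^{d\times k}.
$$

Assumption 5 is the inequality in their Assumption 6. The matrix $W$ need not be symmetric.

**Teleportation:** Each active node carries a token $j\in\{1,\dots,k\}$ and takes over the parameter of the previous carrier of that token. Since inactive parameters are never used, we index the parameters by tokens. All tokens start from one point, $z_j^{(0)}=\bar x^{(0)}$. Iteration $t$ proceeds as follows.

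1. Draw a uniformly random tuple $(i_1,\dots,i_k)$ of distinct nodes, independently of the past. Node $i_j$ receives $z_j^{(t)}$.
2. Node $i_j$ computes $g_j^{(t)}=\nabla F_{i_j}(z_j^{(t)};\xi_j)$ from a fresh independent sample $\xi_j\sim\mathcal D_{i_j}$.
3. The active nodes take a step of size $\eta$ and average:
$$
z_m^{(t+1)}=\sum_{j=1}^kW_{mj}\big(z_j^{(t)}-\eta g_j^{(t)}\big).\tag{1}
$$

This is Algorithm 1 of Takezawa and Stich (2025) in the token indexing of their appendix. In particular, $\bar z^{(t)}$ is their $\bar x^{(t)}_{\text{active}}$.

We set $r_0=f(\bar x^{(0)})-f^\star$ and take $T\ge1$. We may assume $Lr_0>0$, since otherwise $\bar x^{(0)}$ minimizes $f$ and the rates hold trivially with $\eta=0$.

## 3 Proposed Analysis

Sec. 3.1 explains the argument, Sec. 3.2 states the main theorem, and Sec. 3.3 treats the choice of $k$.

### 3.1 Key Idea

We compare every gradient with a gradient at the average parameter $\bar z$. This is done twice.

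1. **The average follows minibatch SGD.** If all active nodes evaluated their gradients at $\bar z$, they would form an ordinary minibatch drawn without replacement. By smoothness, the squared error caused by evaluating at $z_j$ instead is at most $L^2$ times the consensus error.
2. **The tokens stay close.** Each token visits a uniformly random node, so its expected step is the same map $x\mapsto x-\eta\nabla f(x)$. This map stretches distances by at most $1+\eta L$, however large the gradient is. For $\eta L\le p_k/4$, gossip averaging more than compensates for the stretch.

**Comparison with the Original Proof:** Lemma 5 of Takezawa and Stich (2025) measures the distance of the updated parameters from $\bar z$, so their common motion is counted as disagreement. We measure it from $\bar z-\eta\nabla f(\bar z)$, and the common motion cancels. The double summation in their Lemma 6 and the absorption argument in their Lemma 7 are then not needed.

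In addition, the proof of their Lemma 4 applies the variance formula for sampling without replacement to gradients taken at different points. Sec. C gives a counterexample to that step. Our first comparison applies the formula only at the common point $\bar z$, where it is valid.

### 3.2 Convergence Analysis of Teleportation

Define
$$
v_k=\frac1k\left(\sigma^2+\Big(1-\frac{k-1}{n-1}\Big)\zeta^2\right).
$$
Thus $v_1=\sigma^2+\zeta^2$, $v_n=\sigma^2/n$, and $v_k\le v_1/k$.

**Theorem 1.** *Under Assumptions 1–5, for every $k\in\{1,\dots,n\}$ there is a step size $\eta$ such that*
$$
\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla f(\bar z^{(t)})\|^2
\le4\sqrt{\frac{Lr_0v_k}{T}}
+4\left(\frac{L^2r_0^2(\sigma^2+\zeta^2)(1-p_k)}{T^2p_k}\right)^{1/3}
+\frac{8Lr_0}{Tp_k}.\tag{2}
$$

This is Theorem 1 of Takezawa and Stich (2025) with explicit constants. It retains both the factor $1-\frac{k-1}{n-1}$ and the factor $1-p_k$. The complete proof is in Sec. A.

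### 3.3 Convergence Analysis with Tuned Number of Active Nodes

For an exponent $\alpha$ specified below, let
$$
S=\frac{T(\sigma^2+\zeta^2)}{Lr_0},\qquad k^\star=\max\big\{1,\min\{\lceil S^\alpha\rceil,n\}\big\},
$$
and write $\log_2^+S=\log_2\max\{1,S\}$.

**Theorem 2.** *Under Assumptions 1–5, with $k=k^\star$ and a suitable step size, the left side of Eq. (2) satisfies the following bounds.*

***Ring:*** *If $p_k=\Omega(k^{-2})$ and $\alpha=1/7$, it is*
$$
\mathcal O\left(\sqrt{\frac{Lr_0\sigma^2}{nT}}+\left(\frac{Lr_0(\sigma^2+\zeta^2)^{3/4}}{T}\right)^{4/7}+\frac{Lr_0}{T}\right).
$$

***Exp. Graph:*** *If $p_k=\Omega(1/\log_2(2k))$ and $\alpha=1/3$, it is*
$$
\mathcal O\left(\sqrt{\frac{Lr_0\sigma^2}{nT}}+\left(\frac{L^2r_0^2(\sigma^2+\zeta^2)}{T^2}\log_2^+S\right)^{1/3}+\frac{Lr_0}{T}\right).
$$

The hyperparameter search of Takezawa and Stich (2025) tries only the values in $\mathcal K=\{1,2,4,\dots,2^{\lfloor\log_2(n+1)\rfloor-1}\}\cup\{n\}$.

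**Theorem 3.** *In each case of Theorem 2, the same bound holds for some $k\in\mathcal K$ with a suitable step size.*

Both theorems are proved in Sec. B. They imply Theorems 2 and 3 of the original paper, whose choices of $k$ coincide with $k^\star$ and whose bounds each contain one additional term. We have written the logarithms so that they remain meaningful when $k=1$ or $S<1$.

## 4 Related Work

**Analyses of Decentralized SGD:** Yuan et al. (2016) treated the average parameter as an inexact gradient iteration. Pairing a descent lemma with a consensus bound is standard (Lian et al., 2017; Koloskova et al., 2020), and our use of the polarization identity and our step-size rule follow those two works. Le Bars et al. (2023) obtained a consensus recursion without a gradient-norm term, but its noise term carries an extra inverse power of the spectral gap, which Eq. (2) does not allow. Takezawa et al. (2026) sharpened the noise term for symmetric $W$ by using all of its eigenvalues. These analyses tie each parameter to a fixed node and do not cover Eq. (1). The only earlier proof of Theorem 1 that we know is the original one.

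**Contraction Arguments:** The closest precedent for our Lemma 2 is the bound of Khaled et al. (2020) on the spread of the iterates of convex Local SGD with identical data, where the common gradient also cancels. Larsson and Michelusi (2025) analyzed decentralized gradient descent for strongly convex objectives as a noisy contraction. In our setting, the random placement of tokens plays the role of identical data, and the contraction comes from gossip averaging alone.

**Sampling without Replacement:** The variance formula in Lemma 1 is classical, and we include its derivation. Moving sampled gradients to a common point before bounding their variance is familiar from client sampling (Karimireddy et al., 2020) and random reshuffling (Mishchenko et al., 2020).

## 5 Conclusion and Limitation

We gave a short, self-contained proof of the convergence rate of Teleportation. Because all tokens follow the same gradient map in expectation, their spread is bounded uniformly in time, and the remainder is the usual analysis of SGD.

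**Limitation:** We recover the known rates and do not improve their order. Like the original theorem, our result requires that the nodes be drawn uniformly and afresh at every iteration.

## A Proof of Theorem 1

### A.1 Useful Inequality

Let $M=W-\frac1k\mathbf 1\mathbf 1^\top$. Since $XW-\bar X=XM$ and $\|X-\bar X\|_F\le\|X\|_F$, Assumption 5 gives $\|M\|_{\mathrm{op}}^2\le1-p_k$. Moreover, $M\mathbf 1=0$. Hence, for all $Y\in\mathbb R^{d\times k}$ and every center $c\in\mathbb R^d$,
$$
\|YW^\top-\bar Y\|_F^2=\|(Y-c\mathbf 1^\top)M^\top\|_F^2\le(1-p_k)\|Y-c\mathbf 1^\top\|_F^2.\tag{3}
$$

### A.2 Notation

Assumptions 1–5 are in force throughout. We write $p=p_k$ and denote the consensus error by
$$
\Xi^{(t)}=\frac1k\sum_{j=1}^k\mathbb E\|z_j^{(t)}-\bar z^{(t)}\|^2 .
$$
The expectation $\mathbb E_t$ is conditional on the past, that is, on all iterations before $t$. Inside the proofs we omit the superscript $(t)$ on vectors.

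### A.3 Main Proof

**Lemma 1.** *If $0<\eta\le\frac1{2L}$, then*
$$
\mathbb Ef(\bar z^{(t+1)})\le\mathbb Ef(\bar z^{(t)})-\frac\eta2\mathbb E\|\nabla f(\bar z^{(t)})\|^2+\frac{\eta L^2}2\Xi^{(t)}+L\eta^2v_k .
$$

*Proof.* Since $W$ is doubly stochastic, $\bar z^{(t+1)}=\bar z-\eta\bar g$. Put $a_i=\nabla f_i(\bar z)-\nabla f(\bar z)$. Then $\bar g=\nabla f(\bar z)+e+u$, where
$$
e=\frac1k\sum_{j=1}^k\big(\nabla f_{i_j}(z_j)-\nabla f_{i_j}(\bar z)\big),\qquad
u=\frac1k\sum_{j=1}^k\big(g_j-\nabla f_{i_j}(z_j)\big)+\frac1k\sum_{j=1}^ka_{i_j}.
$$
Jensen's inequality and Assumption 2 give $\mathbb E\|e\|^2\le L^2\Xi^{(t)}$.

To bound $u$, let $s=\frac1n\sum_i\|a_i\|^2\le\zeta^2$. Because $\sum_ia_i=0$, we have $\mathbb E_ta_{i_j}=0$ and, for $j\ne l$,
$$
\mathbb E_t\langle a_{i_j},a_{i_l}\rangle=\frac{\|\sum_ia_i\|^2-\sum_i\|a_i\|^2}{n(n-1)}=-\frac s{n-1}.
$$
Given the past and the selected nodes, the vectors $g_j-\nabla f_{i_j}(z_j)$ are independent and centered. Therefore,
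$$
\mathbb E_tu=0,\qquad\mathbb E_t\|u\|^2\le\frac{\sigma^2}k+\frac1{k^2}\Big(ks-\frac{k(k-1)s}{n-1}\Big)\le v_k .
$$

Now let $h=\nabla f(\bar z)+e$. The $L$-smoothness of $f$ and $\|h+u\|^2\le2\|h\|^2+2\|u\|^2$ give
$$
\begin{aligned}
f(\bar z^{(t+1)})&\le f(\bar z)-\eta\langle\nabla f(\bar z),h+u\rangle+L\eta^2\|h\|^2+L\eta^2\|u\|^2\\
&\le f(\bar z)-\frac\eta2\|\nabla f(\bar z)\|^2+\frac\eta2\|e\|^2-\eta\langle\nabla f(\bar z),u\rangle+L\eta^2\|u\|^2 ,
\end{aligned}
$$
where the second line uses $2\langle\nabla f(\bar z),h\rangle=\|\nabla f(\bar z)\|^2+\|h\|^2-\|e\|^2$ and $L\eta^2\le\eta/2$. The remaining inner product has mean zero, so taking expectations proves the lemma. ∎

**Lemma 2.** *If $0<\eta\le\frac p{4L}$, then $\Xi^{(t)}\le\frac{2(1-p)}p\eta^2v_1$ for all $t$.*

*Proof.* Let $y_j=z_j-\eta g_j$ and $c=\bar z-\eta\nabla f(\bar z)$. Then
$$
y_j-c=\Big[z_j-\bar z-\eta\big(\nabla f(z_j)-\nabla f(\bar z)\big)\Big]-\eta\Big[g_j-\nabla f(z_j)\Big].
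$$
The first bracket is determined by the past and has norm at most $(1+\eta L)\|z_j-\bar z\|$. Since $i_j$ is uniform on $\{1,\dots,n\}$, Assumptions 3 and 4 show that the second bracket has conditional mean zero and conditional second moment at most $\sigma^2+\zeta^2=v_1$. Applying Eq. (3) to $Y=(y_1,\dots,y_k)$ therefore gives
$$
\Xi^{(t+1)}\le(1-p)\big((1+\eta L)^2\,\Xi^{(t)}+\eta^2v_1\big)\le\Big(1-\frac p2\Big)\Xi^{(t)}+(1-p)\eta^2v_1 ,
$$
where we used $(1-p)(1+\frac p4)^2=1-\frac p2-\frac{7p^2}{16}-\frac{p^3}{16}$. The claimed bound is the fixed point of the right side. Since $\Xi^{(0)}=0$, it follows by induction. ∎

*Proof of Theorem 1.* For $0<\eta\le\frac p{4L}$, insert Lemma 2 into Lemma 1, sum over $t=0,\dots,T$, and use $f\ge f^\star$:
$$
\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla f(\bar z^{(t)})\|^2\le\frac{2r_0}{\eta T}+2Lv_k\eta+\frac{2L^2v_1(1-p)}p\eta^2 .
$$
Choose $\eta=\min\{\eta_1,\eta_2,\eta_3\}$, where
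$$
\eta_1=\sqrt{\frac{r_0}{Lv_kT}},\qquad\eta_2=\Big(\frac{r_0\,p}{L^2v_1(1-p)T}\Big)^{1/3},\qquad\eta_3=\frac p{4L},
$$
and a fraction with zero denominator is read as $+\infty$. Using $\eta^{-1}\le\eta_1^{-1}+\eta_2^{-1}+\eta_3^{-1}$ in the first term, $\eta\le\eta_1$ in the second, and $\eta\le\eta_2$ in the third yields Eq. (2). ∎

## B Proof of Theorems 2 and 3

Call $k$ *good* if either $k=k^\star=n$, or $k^\star<n$ and $k^\star/4<k\le k^\star$. The value $k^\star$ is good.

The set $\mathcal K$ also contains a good value. If $k^\star=n$, take $k=n$. Otherwise, take the largest $k\in\mathcal K$ with $k\le k^\star$. Then either $2k>k^\star$, or $k=2^{\lfloor\log_2(n+1)\rfloor-1}>(n+1)/4>k^\star/4$. It thus suffices to prove the bounds for every good $k$.

Let $C=Lr_0/T$ and $R=\max\{2,S\}$. A good $k$ satisfies $k\le2R^\alpha$. If $k^\star=n$, then $v_k=\sigma^2/n$. If $k^\star<n$, then $k>S^\alpha/4$, and so
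$$
\sqrt{Lr_0v_k/T}\le C\sqrt{S/k}\le2CR^{(1-\alpha)/2}.
$$
Since $L^2r_0^2(\sigma^2+\zeta^2)/T^2=C^3S$, in both cases the right side of Eq. (2) is at most
$$
4\sqrt{\frac{Lr_0\sigma^2}{nT}}+8C\left[R^{(1-\alpha)/2}+\Big(\frac R{p_k}\Big)^{1/3}+\frac1{p_k}\right].
$$

**Ring:** Here $\alpha=1/7$ and $1/p_k=\mathcal O(R^{2/7})$. The bracket is $\mathcal O(R^{3/7})=\mathcal O(S^{3/7}+1)$.

**Exp. Graph:** Here $\alpha=1/3$ and $1/p_k=\mathcal O(\log_2R)$. The bracket is $\mathcal O\big((R\log_2R)^{1/3}\big)=\mathcal O\big((S\log_2^+S)^{1/3}+1\big)$.

Substituting the definitions of $C$ and $S$ gives the stated bounds. ∎

## C The Variance Estimate in the Original Proof

This section is not needed for the theorems. In bounding the term $T_2$ in their Lemma 4, Takezawa and Stich (2025) use
$$
\mathbb E_t\Big\|\frac1k\sum_{j=1}^k\big(\nabla f_{i_j}(z_j)-\nabla f(z_j)\big)\Big\|^2\le\frac{\zeta^2}k\Big(1-\frac{k-1}{n-1}\Big).\tag{4}
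$$
This holds when the $z_j$ coincide, but not in general.

Take $n=k=2$, $d=1$, exact gradients, and
$$
f_1(x)=\tfrac12x^2-\cos x,\qquad f_2(x)=\tfrac12x^2+\cos x,\qquad W=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}.
$$
All assumptions hold with $L=2$, $\sigma=0$, $\zeta=1$, and $p_2=3/4$. The right side of Eq. (4) is zero, while the left side equals $\frac14(\sin z_1-\sin z_2)^2$.

Starting from $\bar x^{(0)}=\pi/4$, one iteration with any sufficiently small $\eta>0$ gives $z_1,z_2\in(0,\pi/2)$ with $|z_1-z_2|=\eta/\sqrt2$. The left side is then positive, so Eq. (4) fails along the algorithm's own trajectory. In Lemma 1, this discrepancy is part of $e$, and the statement of the theorem is unaffected.
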